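# A Short Proof of Helmers' Theorem on Bootstrapping the Local Time of the Empirical Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent observations from a continuous distribution, Helmers showed that the local time at zero of the bootstrapped empirical process converges in law, almost surely, to that of the Brownian bridge. The resample has the same size as the sample. His proof evaluates the limits of all the moments. We give a short self-contained proof which also yields the bootstrap distribution for every sample size. It rests on the fact that a Poisson variable with integer mean $n\ge 1$ takes the values $n-1$ and $n$ with equal probability. The bootstrap distribution turns out to be exactly that of the local time of the uniform empirical process.

*AMS Subject Classification:* 62G09, 60J55, 62G30, 60G50.

*Keywords & Phrases:* bootstrap, local time, empirical process, Poisson random walk, Rayleigh distribution.

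## 1. INTRODUCTION AND MAIN RESULT

Consider independent observations $X_1,X_2,\ldots$ from a continuous distribution function (*df*) $F$. Write $F_n$ for the empirical *df* of the first $n$ of them, and $X_{1:n}<\cdots<X_{n:n}$ for their order statistics, which are almost surely distinct. Efron's bootstrap makes $n$ independent draws from $F_n$. We denote the empirical *df* of these draws by $F_n^*$, and conditional probability and expectation given the observations by $P^*$ and $E^*$. The ordinary and the bootstrapped empirical process are

$$U_n=n^{1/2}(F_n-F),\qquad U_n^*=n^{1/2}(F_n^*-F_n).$$

The local time at zero of either process is its number of zeros divided by $n^{1/2}$, where a flat part of the underlying *df* contributes at most one zero. For $F$ uniform on $(0,1)$, the local time of $U_n$ is

$$L_n=n^{-1/2}\,\#\{x\in[0,1]:U_n(x)=0\}. \tag{1.1}$$

The process $U_n^*$ is constant on each of the $n+1$ flat parts of $F_n$, and it vanishes on the leftmost one. Its local time is therefore

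$$L_n^*=n^{-1/2}\Big(1+\#\{1\le k\le n: F_n^*(X_{k:n})=k/n\}\Big). \tag{1.2}$$

This is the variable called $L_1^0(U_n^*)$ in Section 2 of HELMERS (1994).

The local time $L_1^0(B)$ at zero of a Brownian bridge $B$ has the Rayleigh distribution,

$$P(L_1^0(B)>x)=e^{-x^2/2},\qquad x\ge 0 \tag{1.3}$$

(see, e.g., PITMAN (1999)). DWASS (1961) proved that $L_n$ has this limit law, and HELMERS (1994, 1997) proved that $L_n^*$ has it too, with probability 1. Both used the method of moments. Helmers approximates the $r$th moment of $L_n^*$ by Stirling's formula, passes from an $r$-fold sum to a singular integral, and evaluates the integral in terms of gamma functions.

Our purpose is to show that the distribution of $L_n^*$ can be written down at once, and the limit read off from it. We use neither of the two limit theorems just mentioned, and (1.3) serves only to name the limit. Assertion (1.5) below is Helmers' theorem.

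**THEOREM 1.** *Let $F$ be continuous. With probability 1, for all $n\ge1$ and $r=0,1,\ldots,n$,*

$$P^*(n^{1/2}L_n^*>r)=\frac{n!}{(n-r)!\,n^r}. \tag{1.4}$$

*Consequently, with probability 1, the conditional law of $L_n^*$ satisfies*

$$L_n^*\xrightarrow{\ d\ }L_1^0(B)\qquad\text{as } n\to\infty. \tag{1.5}$$

For the ordinary empirical process, the formula on the right of (1.4) is classical. It can be derived from ballot theorems (TAKÁCS (1971)). It can also be derived by counting the zeros of a Poisson process with negative drift, decomposing at the last zero, and expanding in a power series (DWASS (1974); see SHORACK & WELLNER (1986), Chapter 9). Dwass's method is the closest to ours, and the use of a conditioned Poisson walk and its renewal structure comes from that tradition. The idea of trading returns to zero for first passages is familiar from simple random walk (FELLER (1968), Section III.7).

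What we add is the application to the bootstrap and a shortcut: two waiting times are shown to have the same law, without computing the law of either. No ballot theorem, series expansion or Stirling approximation is then needed.

## 2. PROOF OF THEOREM 1

Let $Y_1,Y_2,\ldots$ be independent Poisson variables with mean 1. For $n\ge0$ put

$$W_n=Y_1+\cdots+Y_n-n,\qquad Z_n=\#\{1\le k\le n:W_k=0\}.$$

**LEMMA.** *For all integers $n,r\ge0$,*

$$P(W_n=0,\ Z_n\ge r)=P(W_n=-r). \tag{2.1}$$

*Proof.* Call the left side $a_r(n)$ and the right side $b_r(n)$. Clearly $a_0=b_0$. Also $a_1=b_1$, since both vanish at $n=0$, and for $n\ge1$

$$a_1(n)=P(W_n=0)=e^{-n}\frac{n^n}{n!}=e^{-n}\frac{n^{n-1}}{(n-1)!}=b_1(n).$$

Let $f(k)$ be the probability that the walk $W$ first returns to $0$ at time $k$, and $g(k)$ the probability that it first visits $-1$ at time $k$. The steps of $W$ are at least $-1$, so it cannot reach $-r-1$ without visiting $-1$. Restarting the walk at these two times gives, for all $n,r\ge0$,

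$$a_{r+1}(n)=\sum_{k=1}^n f(k)\,a_r(n-k),\qquad b_{r+1}(n)=\sum_{k=1}^n g(k)\,b_r(n-k). \tag{2.2}$$

Take $r=0$ and subtract. Since $a_0=b_0$ and $a_1=b_1$, we get

$$\sum_{k=1}^n\big(f(k)-g(k)\big)\,a_0(n-k)=0,\qquad n\ge1.$$

As $a_0(0)=1$, induction on $n$ gives $f=g$. The two recursions (2.2) are thus identical, and they have the same initial term. Hence $a_r=b_r$ for all $r$. □

Now fix a sequence of observations without ties; almost every sequence qualifies. Let $M_k$ be the number of times $X_{k:n}$ is drawn in the resample. For nonnegative integers $m_1,\ldots,m_n$ with sum $n$,

$$P^*(M_1=m_1,\ldots,M_n=m_n)=\frac{n!}{n^n\,m_1!\cdots m_n!}=P(Y_1=m_1,\ldots,Y_n=m_n\mid W_n=0).$$

Since $nF_n^*(X_{k:n})=M_1+\cdots+M_k$, it follows from (1.2) that $n^{1/2}L_n^*$ is distributed as $1+Z_n$ given $W_n=0$. The lemma therefore gives, for $0\le r\le n$,

$$P^*(n^{1/2}L_n^*>r)=\frac{P(W_n=-r)}{P(W_n=0)}=\frac{n^{n-r}/(n-r)!}{n^n/n!}=\prod_{j=0}^{r-1}\Big(1-\frac jn\Big), \tag{2.3}$$

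which is (1.4).

Finally, fix $x\ge0$ and take $r=\lfloor xn^{1/2}\rfloor$. Because $n^{1/2}L_n^*$ is an integer, the left side of (2.3) equals $P^*(L_n^*>x)$. Using $\log(1-t)=-t+O(t^2)$ as $t\to0$, we obtain

$$\log P^*(L_n^*>x)=-\frac{r(r-1)}{2n}+O\Big(\frac{r^3}{n^2}\Big)\longrightarrow-\frac{x^2}{2}.$$

In view of (1.3), this is (1.5). □

## 3. CONCLUDING REMARKS

The proof uses the data only through the absence of ties. It also shows that, in this problem, the bootstrap makes no error at any sample size.

**REMARK 3.1.** Let $F$ be uniform on $(0,1)$. A zero of $U_n$ in $[0,1]$ satisfies $x=F_n(x)$, so it is one of the points $k/n$, $0\le k\le n$. The numbers of observations in the cells $((k-1)/n,k/n]$, $1\le k\le n$, have the same multinomial law as $(M_1,\ldots,M_n)$. Comparing (1.1) with (1.2), we find that with probability 1

$$P^*(L_n^*\le x)=P(L_n\le x)\qquad\text{for all } n\ge1 \text{ and all } x.$$

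The limit theorems of Dwass and Helmers are thus equivalent, and Section 2 proves both.

The convergence of moments, which is the route taken by Helmers, follows as a by-product.

**REMARK 3.2.** Let $x\ge2$ and $r=\lfloor xn^{1/2}\rfloor$, so that $r-1\ge(x-2)n^{1/2}$. From (2.3) and $1-t\le e^{-t}$,

$$P^*(L_n^*>x)\le e^{-r(r-1)/(2n)}\le e^{-(x-2)^2/2}.$$

(If $r>n$, the left side is zero.) By dominated convergence we have, with probability 1 and for every real $p>0$,

$$E^*(L_n^*)^p=\int_0^\infty px^{p-1}P^*(L_n^*>x)\,dx\longrightarrow 2^{p/2}\,\Gamma(1+p/2).$$

We close with resamples of size $m\ne n$, for which the number of zeros is divided by $m^{1/2}$.

**REMARK 3.3.** With $m$ draws, a zero at $X_{k:n}$ is possible only if $mk/n$ is an integer.

Suppose first that $m$ divides $n$. Group the order statistics into $m$ consecutive blocks of equal size. Zeros can then occur only on the leftmost flat part and at the ends of blocks, and each draw selects a block uniformly. So (1.4) holds with $m$ in place of $n$, and the Rayleigh limit follows as $m\to\infty$.

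If instead $m$ and $n$ are coprime, only the two extreme flat parts give zeros, and the local time equals $2m^{-1/2}$. Remark 3.1 of HELMERS (1994) asserts the Rayleigh limit whenever $\min(m,n)\to\infty$. The choice $m=n-1$ shows that this side remark needs a restriction on $m$. His main theorem is not affected.

## REFERENCES

1. M. DWASS (1961), Random crossings of cumulative distribution functions, *Pacific J. Math.* **11**, 127–134.
2. M. DWASS (1974), Poisson processes and distribution-free statistics, *Adv. Appl. Probab.* **6**, 359–375.
3. W. FELLER (1968), *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Wiley, New York.
4. R. HELMERS (1994), A note on bootstrapping the local time of the empirical process, Report BS-R9422, CWI, Amsterdam.
5. R. HELMERS (1997), A note on bootstrapping the local time of the empirical process, *Statistics & Decisions* **15**, 295–300.
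6. J. PITMAN (1999), The distribution of local times of a Brownian bridge, in: *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. **1709**, 388–394, Springer, Berlin.
7. G.R. SHORACK & J.A. WELLNER (1986), *Empirical Processes with Applications to Statistics*, Wiley, New York.
8. L. TAKÁCS (1971), On the comparison of a theoretical and an empirical distribution function, *J. Appl. Probab.* **8**, 321–330.
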